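\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{mycoro}{Corollary}
\newcommand{\tb}{\textbf}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\ol}{\overline}
\newcommand{\Bl}{\mathrm{Bl}}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\Fh}{\widehat{\mathcal{F}}}

\begin{document}

\title{Opinion Leaders with General Bodies of Evidence: A Convergence Criterion Under Symmetric Bounded Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dabarera, Premaratne, Murthi, and Sarkar studied networks in which cautious opinion leaders and receptive followers exchange Dempster-Shafer opinions under bounded confidence. Their theorems cover probabilistic and Dirichlet opinions, and require every follower to hear a leading group at every step. We treat arbitrary bodies of evidence without this requirement. We assume undirected links, symmetric bounds of confidence, equal weights on neighbors, and self-weights bounded away from $0$ and $1$. With at most one leader, all opinions converge, even on a time-varying network. With any number of leaders on a static network, all opinions converge if and only if no leader who meets followers infinitely often retains two nested focal elements in the limit. We verify this criterion for almost all initial opinions, for probabilistic leaders, for hierarchical focal elements, and for all opinions on a frame of at most three singletons. It can fail on large frames: we construct two leaders and one follower, with a common bound of confidence and a common constant self-weight, for which the follower oscillates forever.
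\end{abstract}


\section{Introduction}

\tb{\emph{Motivation.}}
An agent in a fusion network or a social network may have evidence for a set of alternatives and no basis for dividing it among them. Dempster-Shafer (DS) theory \cite{Shafer} records such an opinion as a body of evidence (BoE). When agents revise BoEs by conditioning on their neighbors' evidence, the dynamics are nonlinear even on a fixed graph. Bounded confidence also makes the graph depend on the opinions. Before one can speak of the opinion clusters that competing leaders create, one must therefore know whether opinions settle at all.

\tb{\emph{Previous Work.}}
We use the model of Dabarera \emph{et al.} \cite{Dabarera}, which is built on the conditional update equation (CUE) \cite{Premaratne}. Their Theorem~1 states that followers with probabilistic opinions adopt the consensus of one driving group. Their Theorem~2 treats two groups and gives a sufficient condition for the followers to form a cluster. Analogues for Dirichlet BoEs are also stated. These results assume that the followers' confidence matrix satisfies $\Vert D_k\Vert_\infty\leq\rho<1$, at least for large $k$. Thus no follower may lose sight of the driving groups, a property that bounded confidence can destroy. General BoEs are only simulated in \cite{Dabarera}, and their analysis is left open. Earlier, Wickramarathne \emph{et al.} \cite{Wickramarathne} used paracontractions to obtain sufficient conditions for consensus under the CUE. As noted in \cite{Dabarera}, that work does not address multiple leaders.

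More is known for real-vector opinions, as in the Hegselmann-Krause (HK) model \cite{HK}. Reciprocal averaging with uniformly positive weights converges \cite{Moreau,Lorenz}, and Proskurnikov, Calafiore, and Cao \cite{PCC} extended this to averaging inequalities. The closest result with several leaders is due to Chazelle and Wang \cite{CW}: Euclidean HK systems with any number of immobile agents converge when the other agents share one bound of confidence. With unequal bounds, Etesami and Touri \cite{ET} recently found a periodic orbit. These results do not decide the DS theoretic (DST) problem. There a leader moves, and a follower selects neighbors by their opinions but averages a nonlinear transform of those opinions.

\tb{\emph{Contributions.}}
In (1)--(4), links are undirected, bounds of confidence are symmetric, neighbors are weighted equally, and self-weights are bounded away from $0$ and $1$. A leader leaves in place any mass on a set in which its neighbor has zero belief (see Section~\ref{sec:update}). No condition is placed on $D_k$.

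\tb{(1)}~For arbitrary BoEs on a time-varying network with at most one leader, all opinions converge (Theorem~\ref{thm:one}).

\tb{(2)}~For arbitrary BoEs on a static network with any number of leaders, we give a necessary and sufficient condition for convergence in terms of the leaders' limits, which always exist (Theorem~\ref{thm:main}). When it holds, we also determine exactly when a connected group of followers agrees (Corollary~\ref{cor:cluster}).

\tb{(3)}~On a static network, we verify the condition from the initial data in four cases (Theorem~\ref{thm:data}). They include almost all initial opinions, all Dirichlet opinions, all opinions on at most three singletons, and the convergence statement of \cite{CW}.

\tb{(4)}~On every sufficiently large frame, two leaders can prevent convergence on a static network (Theorem~\ref{thm:counter}). So the number of leaders in (1) is optimal, and the convergence theorem of \cite{CW} is false for general BoEs.

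\tb{(5)}~On directed networks, we extend the two theorems of \cite{Dabarera} to arbitrary follower BoEs and any number of driving groups, under a weaker condition on $D_k$. Here the groups must have probabilistic limits and be heard in common, convergent proportions (Proposition~\ref{prop:odc}).

\tb{\emph{Organization of Paper.}}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:model} describes the model and proves three lemmas. The convergence results are in Section~\ref{sec:results}. Section~\ref{sec:example} gives the oscillating network and discusses the assumptions.


\section{Preliminaries}
\label{sec:prelim}

\tb{\emph{Relevant Notions from DS Theory.}}
Let $\Theta$ be a frame with $M$ singletons. We identify a BoE with its \emph{basic belief assignment (BBA)} $m$, a probability vector indexed by the non-empty subsets of $\Theta$. The sets of positive mass are the \emph{focal elements,} and they form the \emph{core.} The BBA with $A$ as its only focal element is $\delta_A$. Belief, plausibility, and commonality are
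\begin{gather*}
  \Bl(B)=\sum_{A\subseteq B}m(A),\qquad
  \Pl(B)=\sum_{A\cap B\neq\emptyset}m(A),\\
  Q(B)=\sum_{A\supseteq B}m(A).
\end{gather*}
We write $\Fh=\{A:\Bl(A)>0\}$. By M\"obius inversion, a sequence of BBAs converges iff its beliefs converge.

A BBA is \emph{probabilistic} (a p.m.f.) if its focal elements are singletons, and \emph{Dirichlet} if they are singletons or $\Theta$. A family of sets is a \emph{hierarchy} if any two members are nested or disjoint.

\begin{mydef}[Flat BBA]
A BBA is \emph{flat} if none of its focal elements is a proper subset of another.
\end{mydef}

\emph{DST Conditionals.}
For $A\in\Fh$, the Fagin-Halpern conditional
\begin{equation}
  \label{eq:FH}
  \Bl(B|A)=\frac{\Bl(A\cap B)}{\Bl(A\cap B)+\Pl(A\setminus B)}
\end{equation}
is a belief function \cite{FH,Jaffray}. Its BBA $m(\cdot|A)$ is carried by subsets of $A$, because $\Bl(A|A)=1$. The denominator counts two disjoint families of focal elements. All of them meet $A$, and they include those inside $A$. Hence it lies between $\Bl(A)$ and $\Pl(A)$, and
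\begin{equation}
  \label{eq:lower}
  \Bl(B|A)\geq\Bl(B)/\Pl(A)\geq\Bl(B),\quad B\subseteq A.
\end{equation}
For non-empty $A\notin\Fh$ we set $m(\cdot|A)=\delta_A$.

\emph{DST Distance Measure.}
Put $J(A,B)=|A\cap B|/|A\cup B|$ and
\[
  \langle x,y\rangle=\tfrac12\sum_{A,B}J(A,B)\,x(A)\,y(B),\qquad
  \Vert x\Vert^2=\langle x,x\rangle.
\]
This form is positive definite \cite{Bouchard}. For two BBAs, $\Vert m-m'\Vert\in[0,1]$ is the distance of \cite{Jousselme}, which is used in \cite{Dabarera}. Since $1-J$ is a metric \cite{LW}, all non-empty sets $X,Y,Z$ satisfy
\begin{multline}
  \label{eq:acute}
  2\langle\delta_X-\delta_Z,\delta_Y-\delta_Z\rangle\\
  =1+J(X,Y)-J(X,Z)-J(Y,Z)\geq0.
\end{multline}


\section{DST Modeling of Opinion Dynamics}
\label{sec:model}

\subsection{Bounded Confidence}

At time $k\geq0$, the $N$ agents are the nodes of a graph $\mc{G}_k$. Agent $i$ holds the BBA $m_{i,k}$, with associated $\Bl_{i,k}$, $\Pl_{i,k}$, $Q_{i,k}$, and $\Fh_{i,k}$. Its \emph{neighborhood} $\mc{N}_{i,k}$ consists of the agents $j\neq i$ that have a link to $i$ in $\mc{G}_k$ and satisfy $\Vert m_{i,k}-m_{j,k}\Vert\leq\varepsilon_{ij}$. The bounds of confidence $\varepsilon_{ij}$ are positive constants. The network is \emph{static} if $\mc{G}_k$ does not depend on $k$. Neighborhoods still change with the opinions in a static network.

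\subsection{Opinion Updating}
\label{sec:update}

For BBAs $m$ and $m'$, let
\[
  U(m,m')=\sum_A m(A)\,m'(\cdot|A),\qquad T(m)=U(m,m).
\]
Let $W_k=\{w_{ij,k}\}$ be row-stochastic, with $w_{ij,k}=0$ unless $j\in\mc{N}_{i,k}\cup\{i\}$.

\begin{mydef}[CUE-Based Updating \cite{Dabarera}]
Each agent is either a \emph{follower} $i$, who updates receptively, or a \emph{leader} $\ell$, who updates cautiously:
\begin{align*}
  m_{i,k+1}&=w_{ii,k}m_{i,k}+\sum_{j\in\mc{N}_{i,k}}w_{ij,k}\,T(m_{j,k}),\\
  m_{\ell,k+1}&=w_{\ell\ell,k}m_{\ell,k}+\sum_{j\in\mc{N}_{\ell,k}}w_{\ell j,k}\,U(m_{\ell,k},m_{j,k}).
\end{align*}
The agents reach a \emph{consensus} if all their opinions converge to the same BBA.
\end{mydef}

The rule $m(\cdot|A)=\delta_A$ for $A\notin\Fh$ affects only leaders. It is not spelled out in \cite{Dabarera}. We adopt it because it yields the invariance of probabilistic leaders and the Dirichlet update formulas stated there. Except in Section~\ref{sec:odc}, we make two assumptions.

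\tb{(A1)}~Every $\mc{G}_k$ is undirected, and $\varepsilon_{ij}=\varepsilon_{ji}$.

\tb{(A2)}~For some $a\in(0,1/2]$, whenever $\mc{N}_{i,k}\neq\emptyset$,
\[
  w_{ii,k}=\alpha_{i,k}\in[a,1-a],\quad
  w_{ij,k}=\frac{1-\alpha_{i,k}}{|\mc{N}_{i,k}|},\ j\in\mc{N}_{i,k}.
\]

An agent with an empty neighborhood keeps its opinion. The $\alpha_{i,k}$ are otherwise arbitrary and may depend on the opinions. Every non-zero weight is at least $\omega=a/N$.

Our starting point is that conditioning moves mass only from a set to its subsets.

\begin{mylem}
\label{lem:mono}
For every follower $i$ and every set $B$,
\begin{equation}
  \label{eq:rai}
  \begin{aligned}
  \Bl_{i,k+1}(B)&\geq\textstyle\sum_j w_{ij,k}\Bl_{j,k}(B),\\
  Q_{i,k+1}(B)&\leq\textstyle\sum_j w_{ij,k}Q_{j,k}(B).
  \end{aligned}
\end{equation}
For every leader $\ell$, $\Bl_{\ell,k}(B)$ is non-decreasing and $Q_{\ell,k}(B)$ is non-increasing in $k$. In particular, $m_\ell^*=\lim_k m_{\ell,k}$ exists. If $B\subsetneq A$ and $j\in\mc{N}_{\ell,k}$, then
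\begin{equation}
  \label{eq:gain}
  \Bl_{\ell,k+1}(B)-\Bl_{\ell,k}(B)\geq w_{\ell j,k}\,m_{\ell,k}(A)\,\Bl_{j,k}(B|A).
\end{equation}
None of this requires (A1) or (A2).
\end{mylem}

\begin{proof}
The BBA $m'(\cdot|A)$ is carried by subsets of $A$. So the belief of $B$ under $U(m,m')$ is
\begin{equation}
  \label{eq:U}
  \Bl(B)+\sum_{A\not\subseteq B}m(A)\,\Bl'(B|A),
\end{equation}
and its commonality is at most $\sum_{A\supseteq B}m(A)=Q(B)$. Substitute these into the two update rules.
\end{proof}

\subsection{Persistent Contacts}

We call $k$ a \emph{contact time} of the pair $\{i,j\}$ if $j\in\mc{N}_{i,k}$. By (A1), this is symmetric in $i$ and $j$. A pair with infinitely many contact times is \emph{persistent.} The persistent pairs form the \emph{persistent graph.}

\begin{mydef}[Block]
A \emph{block} $K$ is a connected component of the persistent graph after all leaders are deleted. We write $L(K)$ for the set of leaders that form a persistent pair with a member of $K$, and $\ol{K}=K\cup L(K)$.
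\end{mydef}

Self-weights are positive, so the core of each agent can only grow. We may therefore fix $k_0$ such that, for $k\geq k_0$, all cores are constant and only persistent pairs are in contact.

Part (i) of the next lemma is a case of \cite[Theorem~3]{PCC}. We prove both parts by the standard growing-set argument for reciprocal averaging (cf.\ \cite{Moreau,Lorenz}).

\begin{mylem}
\label{lem:spread}
Let $K$ be a block. Let $y_{j,k}$, $j\in\ol{K}$, be bounded real sequences with $y_{i,k+1}\geq\sum_j w_{ij,k}y_{j,k}$ for $i\in K$ and all large $k$.

\tb{(i)}~If $L(K)=\emptyset$, the $y_{i,k}$ have a common limit.

\tb{(ii)}~Otherwise, for all $i\in K$,
\[
  \liminf_k y_{i,k}\geq\min_{\ell\in L(K)}\liminf_k y_{\ell,k}.
\]
\end{mylem}

\begin{proof}
Let $s$ be large and $\xi\geq0$. Suppose that $y_{i,s}\geq b$ on $K$, that $y_{i_0,s}\geq b+\xi$ for some $i_0\in K$, and that $y_{\ell,k}\geq b+\xi$ for all $\ell\in L(K)$ and $k\geq s$. We claim that
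\begin{equation}
  \label{eq:spread}
  y_{i,k}\geq b+\omega^N\xi\quad\text{for $i\in K$ and all large $k$.}
\end{equation}
All values stay at least $b$ from time $s$ on. Put $S_s=\{i_0\}$, and obtain $S_{k+1}$ by adding to $S_k$ the followers in contact with it at time $k$. By induction, $y_{i,k}\geq b+\omega^{|S_k|-1}\xi$ on $S_k$. Indeed, if $S_{k+1}=S_k$, the members of $S_k$ hear only $S_k\cup L(K)$. If not, each member of $S_{k+1}$ gives weight at least $\omega$ to a member of $S_k$. Since $K$ is connected by persistent pairs, $S_k=K$ eventually. This proves \eqref{eq:spread}.

\tb{(i)}~The sequence $b_k=\min_{i\in K}y_{i,k}$ is eventually non-decreasing, with limit $b_\infty$. By \eqref{eq:spread}, $\omega^N(\max_i y_{i,s}-b_s)\leq b_\infty-b_s\to0$.

\tb{(ii)}~Take $c$ smaller than the right-hand side. Now $b_k=\min\{c,\min_{i\in K}y_{i,k}\}$ is eventually non-decreasing, with limit $b_\infty\leq c$. Let $s-1$ be a late contact time of some $i_0\in K$ with a leader. Then \eqref{eq:spread} applies with $b=b_{s-1}$ and $\xi=\omega(c-b)$, and gives $b_\infty\geq b_{s-1}+\omega^{N+1}(c-b_{s-1})$. Letting $s\to\infty$ yields $b_\infty=c$.
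\end{proof}

If $i$ is a follower and $k$ is a contact time of $\{i,j\}$, then \eqref{eq:rai} gives $\Fh_{j,k}\subseteq\Fh_{i,k+1}$. Hence, for $k\geq k_0$, all members of a block $K$ have the same family $\Fh_K$, and this family contains every focal element of every agent in $\ol{K}$. We call the minimal members of $\Fh_K$ the \emph{atoms} of $K$. For an atom $B$, $j\in\ol{K}$, and $k\geq k_0$, no proper subset of $B$ has positive belief, so
\begin{equation}
  \label{eq:atom}
  \Bl_{j,k}(B)=m_{j,k}(B),\qquad m_{j,k}(\cdot|B)=\delta_B.
\end{equation}

\begin{mylem}
\label{lem:atoms}
Let $K$ be a block and $\ell\in L(K)$.

\tb{(i)}~Every atom contained in a focal element of $m_\ell^*$ is focal for $m_\ell^*$. Thus $m_\ell^*$ is flat iff all its focal elements are atoms.

\tb{(ii)}~Let $A$ be focal for $m_\ell^*$, let $B\subsetneq A$, and let $\{i,\ell\}$ be persistent with $i\in K$. Along the contact times of this pair, $\Bl_{i,k}(B)/\Pl_{i,k}(A)\to0$, and hence $\Bl_{i,k}(B)\to0$.

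\tb{(iii)}~There is $\Gamma\geq1$ such that $Q_{j,k}(B)\leq\Gamma\,m_{j,k}(B)$ for all atoms $B$, all $j\in\ol{K}$, and all $k\geq k_0$.
\end{mylem}

\begin{proof}
We first show that an atom $B$ contained in a focal element $A$ of $m_{\ell,k_0}$ satisfies $m_{\ell,k_0}(B)>0$. This is clear if $B=A$. Otherwise, take a contact time $k\geq k_0$ of $\ell$ with some $i\in K$. Since $\Bl_{i,k}(B)>0$, \eqref{eq:lower}, \eqref{eq:gain}, and \eqref{eq:atom} give $m_{\ell,k+1}(B)>0$. The cores at times $k_0$ and $k+1$ are equal, so the assertion follows.

\tb{(i)}~A focal element of $m_\ell^*$ is focal at time $k_0$, and the mass that $\ell$ gives to an atom is non-decreasing from then on. This proves the first statement. The second follows because atoms are pairwise incomparable and every member of $\Fh_K$ contains one.

\tb{(ii)}~The left-hand side of \eqref{eq:gain} tends to $0$, while $m_{\ell,k}(A)\to m_\ell^*(A)>0$. So $\Bl_{i,k}(B|A)\to0$ along the contact times. Apply \eqref{eq:lower}.

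\tb{(iii)}~At time $k_0$, each follower in $K$ gives positive mass to each atom. By the first paragraph, a leader in $L(K)$ gives positive mass to each atom of positive commonality. So a suitable $\Gamma$ exists at time $k_0$. By Lemma~\ref{lem:mono}, the inequalities $Q_{j,k}(B)\leq\Gamma\,\Bl_{j,k}(B)$, $j\in\ol{K}$, pass from $k$ to $k+1$.
\end{proof}


\section{Convergence with Opinion Leaders}
\label{sec:results}

\subsection{General DST Agent Opinions}

\subsubsection{No Opinion Leaders or a Single Opinion Leader}
Here the network may vary arbitrarily with time.

\begin{mythm}
\label{thm:one}
Assume (A1) and (A2). Let the initial BBAs be arbitrary, and let $K$ be a block.

\tb{(i)}~If $L(K)=\emptyset$, the followers in $K$ converge to a common BBA, which is flat if $|K|\geq2$.

\tb{(ii)}~If $L(K)\neq\emptyset$ and all its members have the same limit $m^*$, then $m^*$ is flat and the followers in $K$ converge to $m^*$.

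In particular, all opinions converge if there is at most one leader.
\end{mythm}

\begin{proof}
\tb{(i)}~Lemma~\ref{lem:spread}(i), applied to each $\Bl_{j,k}(B)$, gives a common limit $m^*$. Let $\{i,j\}\subseteq K$ be persistent and $B\subsetneq A$. By \eqref{eq:lower} and \eqref{eq:U}, at a contact time the two sides of the first inequality in \eqref{eq:rai} differ by at least $\omega\,m_{j,k}(A)\Bl_{j,k}(B)$. They have the same limit, so $m^*(A)\,m^*(B)=0$.

\tb{(ii)}~Lemma~\ref{lem:spread}(ii) gives $\liminf_k\Bl_{i,k}(B)\geq m^*(B)$ for all $i\in K$ and all $B$. Two nested focal elements of $m^*$ would then contradict Lemma~\ref{lem:atoms}(ii). So $m^*$ is flat, and its focal elements are atoms. By \eqref{eq:atom}, $\liminf_k m_{i,k}(B)\geq m^*(B)$ for every $B$. Masses sum to $1$, so $m_{i,k}\to m^*$.
\end{proof}

\begin{mycoro}
\label{cor:consensus}
Assume (A1) and (A2), and suppose that the links present in infinitely many $\mc{G}_k$ connect all agents. Then a consensus is reached iff the persistent graph is connected and all leaders have the same limit.
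\end{mycoro}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:one}. Conversely, under consensus all distances eventually lie below the bounds of confidence, so every link that is present infinitely often is persistent.
\end{proof}

\subsubsection{Multiple Opinion Leaders}
Call a non-empty set $S$ a \emph{recurrent neighborhood} of $i$ if $\mc{N}_{i,k}=S$ for infinitely many $k$. Our main result is

\begin{mythm}
\label{thm:main}
Assume (A1) and (A2) on a static network, with any number of leaders and arbitrary initial BBAs. Let $K$ be a block with $L(K)\neq\emptyset$.

\tb{(i)}~Suppose that $m_\ell^*$ is flat for every $\ell\in L(K)$. Then each $i\in K$ converges to a BBA $m_i^*$ carried by the atoms of $K$, and
\begin{equation}
  \label{eq:harmonic}
  m_i^*=\frac1{|S|}\sum_{j\in S}m_j^*
\end{equation}
for every recurrent neighborhood $S$ of $i$.

\tb{(ii)}~Suppose that $m_\ell^*$ is not flat and that $\{i,\ell\}$ is persistent, with $i\in K$. Then $m_{i,k}$ does not converge, and the gaps between consecutive contact times of $\{i,\ell\}$ tend to infinity.

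Consequently, all opinions converge iff every leader that is in contact with followers infinitely often has a flat limit.
\end{mythm}

\begin{proof}
Throughout, $k\geq k_0$. We write $\mc{A}$ for the set of atoms and $\mb{m}_k=(m_{j,k})_{j\in\ol{K}}$. Part (i) takes four steps.

\emph{Step 1: The nonlinearity vanishes.}
Let $y_{j,k}=\sum_{B\in\mc{A}}m_{j,k}(B)$. By \eqref{eq:rai} and \eqref{eq:atom}, Lemma~\ref{lem:spread} applies. By Lemma~\ref{lem:atoms}(i), $y_{\ell,k}\to1$ for $\ell\in L(K)$. Hence $y_{j,k}\to1$ for all $j\in\ol{K}$. By \eqref{eq:atom}, $T$ does not move the mass on atoms, so
\begin{equation}
  \label{eq:vanish}
  \Vert T(m_{j,k})-m_{j,k}\Vert\leq1-y_{j,k}\to0,\quad j\in\ol{K}.
\end{equation}

\emph{Step 2: An approximate energy inequality.}
We use the truncated quadratic energy of the HK literature \cite{RMF,CW,Li}. Let $\Pi$ be the set of persistent pairs with a member in $K$. For $H\subseteq\Pi$, put
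\[
  \Phi_H(\mb{x})=\sum_{\{i,j\}\in H}\Vert x_i-x_j\Vert^2
    +\sum_{\{i,j\}\in\Pi\setminus H}\varepsilon_{ij}^2.
\]
Let $H_k$ consist of the pairs of $\Pi$ in contact at time $k$. Because the network is static,
\[
  \phi_k:=\Phi_{H_k}(\mb{m}_k)=\min_H\Phi_H(\mb{m}_k).
\]
For $i\in K$, let
\[
  g_{i,k}=\sum_{j\in\mc{N}_{i,k}}(m_{i,k}-m_{j,k}),\qquad
  \bar g_k=\max_{i\in K}\Vert g_{i,k}\Vert.
\]
Set $\Delta_i=-(1-\alpha_{i,k})g_{i,k}/|\mc{N}_{i,k}|$ if $i\in K$ has a neighbor, and $\Delta_j=0$ for all other $j\in\ol{K}$. By \eqref{eq:vanish} and the convergence of the leaders, $\mb{m}_{k+1}=\mb{m}_k+\Delta+o(1)$. Moreover,
\begin{align*}
  &\Phi_{H_k}(\mb{m}_k+\Delta)-\phi_k\\
  &\quad=2\sum_{i\in K}\langle g_{i,k},\Delta_i\rangle
     +\sum_{\{i,j\}\in H_k}\Vert\Delta_i-\Delta_j\Vert^2\\
  &\quad\leq2\sum_{i\in K}\left(\langle g_{i,k},\Delta_i\rangle
     +|\mc{N}_{i,k}|\,\Vert\Delta_i\Vert^2\right).
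\end{align*}
If $i$ has a neighbor, its term in the last sum equals $-\alpha_{i,k}(1-\alpha_{i,k})\Vert g_{i,k}\Vert^2/|\mc{N}_{i,k}|$. Otherwise both the term and $g_{i,k}$ vanish. Now $\phi_{k+1}\leq\Phi_{H_k}(\mb{m}_{k+1})$, and the finitely many $\Phi_H$ are Lipschitz on bounded sets. Therefore
\begin{equation}
  \label{eq:energy}
  \phi_{k+1}\leq\phi_k-2a\omega\,\bar g_k^2+o(1).
\end{equation}

\emph{Step 3: $\bar g_k\to0$.}
We do not know that the errors in \eqref{eq:energy} are summable. Instead we use the finiteness of the set of critical values, a device familiar from stochastic approximation \cite{BHS}. Fix $x_\ell=m_\ell^*$ for $\ell\in L(K)$, and let $v_H$ be the infimum of the convex function $\Phi_H$ over all real vectors $x_i$, $i\in K$.

Suppose that $\bar g_k\to0$ along a subsequence. Along a further subsequence, $H_k=H$ is constant and $\mb{m}_k\to\mb{z}$. The gradient of $\Phi_H$ in the follower variables vanishes at $\mb{z}$, so $\phi_k\to\Phi_H(\mb{z})=v_H$ along this further subsequence.

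Assume that the bounded sequence $\phi_k$ does not converge. Choose $\liminf\phi_k<p<q<\limsup\phi_k$ such that $[p,q]$ contains no $v_H$. By the preceding paragraph, $\bar g_k$ is bounded away from $0$ over the large $k$ with $\phi_k\in[p,q]$. So, for large $k$, \eqref{eq:energy} shows that $\phi_k\in[p,q]$ implies $\phi_{k+1}\leq\phi_k$, and that $\phi_k<p$ implies $\phi_{k+1}\leq q$. Since $\phi_k<p$ infinitely often, $\limsup\phi_k\leq q$, a contradiction. Thus $\phi_k$ converges, and \eqref{eq:energy} gives $\bar g_k\to0$.

\emph{Step 4: Every accumulation point is the limit.}
Let $\mb{z}$ be an accumulation point of $\mb{m}_k$. By Step~1, each $z_j$ is carried by $\mc{A}$. Put
\[
  d_k=\max_{j\in\ol{K},\,B\in\mc{A}}\bigl(z_j(B)-m_{j,k}(B)\bigr).
\]
Since masses sum to $1$, we have $d_k\geq0$ and
\begin{equation}
  \label{eq:l1}
  \sum_B|m_{j,k}(B)-z_j(B)|\leq2|\mc{A}|\,d_k.
\end{equation}
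There are only finitely many vectors $\sum_{j\in S}(z_i-z_j)$, so the non-zero ones are bounded away from $0$. By Step~3 and \eqref{eq:l1}, there is $\eta>0$ such that, for large $k$, $d_k<\eta$ implies
\[
  \sum_{j\in\mc{N}_{i,k}}(z_i-z_j)=0\quad\text{for all }i\in K.
\]
By (A2), this gives $z_i=\sum_j w_{ij,k}z_j$. Then \eqref{eq:rai} and \eqref{eq:atom} yield $z_i(B)-m_{i,k+1}(B)\leq d_k$ for $i\in K$ and $B\in\mc{A}$. The same bound holds for leaders, whose masses on atoms are non-decreasing. So $d_k<\eta$ implies $d_{k+1}\leq d_k$ for large $k$. As $\liminf d_k=0$, we get $d_k\to0$, and $\mb{m}_k\to\mb{z}$ by \eqref{eq:l1}. Finally, \eqref{eq:harmonic} follows from $\bar g_k\to0$.

\tb{(ii)}~Let $B\subsetneq A$ be focal for $m_\ell^*$, and let $k$ run through the contact times of $\{i,\ell\}$. By Lemma~\ref{lem:atoms}(ii), $\Bl_{i,k}(B)\to0$. But $\Bl_{i,k+1}(B)\geq\omega\Bl_{\ell,k}(B)$, and the right-hand side has a positive limit. So $m_{i,k}$ does not converge. If $k'$ is the next contact time after $k$, then $\Bl_{i,k'}(B)\geq a^{k'-k-1}\omega\Bl_{\ell,k}(B)$, which forces $k'-k\to\infty$.

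The last assertion follows from (i), (ii), Lemma~\ref{lem:mono}, and Theorem~\ref{thm:one}(i).
\end{proof}

The proportional-weight condition of \cite[Theorem~2(ii)]{Dabarera} is offered as sufficient for agreement among followers. In the present setting we obtain an exact condition.

\begin{mycoro}
\label{cor:cluster}
In the setting of Theorem~\ref{thm:main}(i), the followers in $K$ have a common limit iff the mean of $m_\ell^*$ over $\ell\in S\cap L(K)$ is the same for all recurrent neighborhoods $S$ of members of $K$ that contain a leader. This mean is then the common limit.
\end{mycoro}

\begin{proof}
Necessity is immediate from \eqref{eq:harmonic}. Conversely, let $z$ be the common mean, and suppose that $\max_{i\in K}m_i^*(B)>z(B)$ for some $B$. By \eqref{eq:harmonic}, each recurrent neighborhood of a maximizer consists only of followers who are maximizers. Every persistent partner of $i$ lies in a recurrent neighborhood of $i$. So all members of $K$ are maximizers and $L(K)=\emptyset$, a contradiction. Hence $m_i^*\leq z$ entrywise, and so $m_i^*=z$.
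\end{proof}

\subsection{Conditions on the Initial Opinions}

We next verify the criterion of Theorem~\ref{thm:main} without knowledge of the trajectory.

\begin{mythm}
\label{thm:data}
Assume (A1) and (A2) on a static network with any number of leaders. All opinions converge in each of the following cases.

\tb{(i)}~Every leader is initially probabilistic.

\tb{(ii)}~Every leader initially gives positive mass to every singleton, or every follower does. This holds for Lebesgue-almost all initial opinions.

\tb{(iii)}~The initial focal elements of all agents belong to one hierarchy. This holds for Dirichlet opinions.

\tb{(iv)}~$M\leq3$.
\end{mythm}

\begin{proof}
Suppose not. By Theorem~\ref{thm:main} and Lemma~\ref{lem:atoms}(i), there are a block $K$, a persistent pair $\{i,\ell\}$ with $i\in K$ and $\ell\in L(K)$, and a focal element $A$ of $m_\ell^*$ that is not an atom. We claim:
\begin{quote}
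$(*)$~Some focal element $F$ of $m_{i,k_0}$ meets $A$, but $F\cap A$ contains no atom.
\end{quote}
Otherwise, summing over the atoms $B\subsetneq A$ and using Lemma~\ref{lem:atoms}(iii), we would get
\[
  \Pl_{i,k}(A)\leq\sum_B Q_{i,k}(B)\leq\Gamma\sum_B\Bl_{i,k}(B),\quad k\geq k_0,
\]
contrary to Lemma~\ref{lem:atoms}(ii).

\tb{(i)}~A probabilistic leader never changes its opinion, so its limit is flat.

\tb{(ii)}~Every singleton is an atom, which contradicts $(*)$.

\tb{(iii)}~Let $\mc{H}$ be the hierarchy, let $m$ be carried by $\mc{H}$, and let $Y\in\mc{H}\cap\Fh$. If $B\subsetneq Y$, a member of $\mc{H}$ that meets $Y$ but misses $Y\setminus B$ lies inside $B$. So \eqref{eq:FH} becomes $\Bl(B|Y)=\Bl(B)/\Pl(Y)$. M\"obius inversion gives $m(B|Y)=m(B)/\Pl(Y)$ for $B\subsetneq Y$. Hence all opinions remain carried by $\mc{H}$. The sets $F$ and $A$ in $(*)$ are then nested, so $F\cap A\in\Fh_K$ contains an atom, a contradiction.

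\tb{(iv)}~By (iii), we may take $\Theta=\{1,2,3\}$. We omit braces around singleton arguments. By $(*)$, $A\neq\Theta$. After relabeling, $A=\{1,2\}$ and $\{1\}$ is an atom. Then $(*)$ forces $\{2\}\notin\Fh_K$ and $F=\{2,3\}$. Put $Z=\{3\}$ if $\{3\}\in\Fh_K$, and $Z=F$ otherwise. We first show that, for some constant $\Gamma_1$,
\begin{equation}
  \label{eq:vertex}
  1-m_{i,k}(Z)\leq\Gamma_1\,m_{i,k}(1)+o(1).
\end{equation}
If $Z=F$, the left-hand side is $Q_{i,k}(1)$, and Lemma~\ref{lem:atoms}(iii) suffices.

If $Z=\{3\}$, it is at most $Q_{i,k}(1)+Q_{i,k}(F)$, and we must bound the last term. Call a leader in $L(K)$ \emph{exceptional} if its limit has a focal element containing $F$. Put $y_{j,k}=0$ for exceptional leaders, and
\[
  y_{j,k}=\min\{0,\;(2\Gamma/a)\,m_{j,k}(1)-Q_{j,k}(F)\}
\]
for all other $j\in\ol{K}$. Then $y_{j,k}\to0$ for every $j\in L(K)$.

Along the contact times of a follower $j\in K$ with an exceptional leader, Lemma~\ref{lem:atoms}(ii) and (iii) give $Q_{j,k}(3)\to0$. Every member of $\Fh_K$ contains $1$ or $3$, so $Q_{j,k}(1)\to1$ along these times. At the late ones, $m_{j,k}(1)\geq1/(2\Gamma)$, so $m_{j,k+1}(1)\geq a/(2\Gamma)$ and $y_{j,k+1}=0$. The inequality required in Lemma~\ref{lem:spread} thus holds for $j$ at these times, since all the $y$ are non-positive. When $j$ hears no exceptional leader, it follows from \eqref{eq:rai}. Lemma~\ref{lem:spread}(ii) gives $y_{i,k}\to0$, which proves \eqref{eq:vertex}.

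Along the contact times of $\{i,\ell\}$ we have $m_{i,k}(1)\to0$, and hence $m_{i,k}\to\delta_Z$ by \eqref{eq:vertex}. Therefore $\Vert m_\ell^*-\delta_Z\Vert\leq\varepsilon_{i\ell}$. Let $\mu=m_\ell^*(1)$, which is positive by Lemma~\ref{lem:atoms}(i), and fix $0<t<\omega\mu/2$. Just after each late contact, $m_{i,k}(1)>t$. At all times, $m_{i,k+1}(1)\geq a\,m_{i,k}(1)$. So $m_{i,k}(1)\in[at,t]$ for infinitely many $k$.

Along a subsequence of these times, $m_{i,k}\to x$. Here $x(1)\geq at$, and $\Vert x-\delta_Z\Vert\leq1-x(Z)\leq\Gamma_1t$. Expand $\langle x-\delta_Z,m_\ell^*-\delta_Z\rangle$ bilinearly. By \eqref{eq:acute}, all terms are non-negative, and the term $X=Y=\{1\}$ equals $x(1)\mu$. Thus
\[
  \Vert x-m_\ell^*\Vert^2\leq\varepsilon_{i\ell}^2-2at\mu+\Gamma_1^2t^2<\varepsilon_{i\ell}^2
\]
if $t$ is small. The network is static, so all late times in the subsequence are contact times of $\{i,\ell\}$. This contradicts $m_{i,k}(1)\to0$ along contact times.
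\end{proof}

On p.m.f.s, $T$ is the identity and $\Vert\cdot\Vert$ is a multiple of the Euclidean norm. Any finite configuration in $\mathbb{R}^d$ is similar to one in a probability simplex, and the HK weights $1/(|\mc{N}_{i,k}|+1)$ satisfy (A2). So the convergence of opinions in \cite[Theorem~1.2]{CW} is a case of (i) in which the followers are probabilistic too.

\subsection{Directed Opinion Dynamic Chains}
\label{sec:odc}

We now drop (A1) and (A2). Let $V_{out}$ be a set of followers, and divide the other agents into groups $V_1,\ldots,V_r$. Write the rows of $W_k$ indexed by $V_{out}$ as $[\,C_k^{(1)}\ \cdots\ C_k^{(r)}\ D_k\,]$, and let $\mb{1}$ denote an all-ones vector.

\begin{myprop}
\label{prop:odc}
Suppose that

\tb{(a)}~for each $g$, the agents in $V_g$ converge to one p.m.f.\ $\pi_g$;

\tb{(b)}~for each $k$, $D_nD_{n-1}\cdots D_k\to0$ as $n\to\infty$; and

\tb{(c)}~$C_k^{(g)}\mb{1}=\lambda_{g,k}(\mb{1}-D_k\mb{1})$ for probability vectors $(\lambda_{g,k})_g$ that converge to $(\lambda_g)_g$.

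Then the agents in $V_{out}$ converge to $\pi=\sum_g\lambda_g\pi_g$, whatever their initial BBAs.
\end{myprop}

\begin{proof}
Fix a singleton $\theta$ and $c<\pi(\theta)$. Let $\mb{y}_k=(m_{i,k}(\theta))_{i\in V_{out}}$. For large $k$, \eqref{eq:rai}, (a), and (c) give $\mb{y}_{k+1}-c\mb{1}\geq D_k(\mb{y}_k-c\mb{1})$. Iterating and using (b), we get $\liminf_k m_{i,k}(\theta)\geq\pi(\theta)$. These bounds sum to $1$ over the singletons, so $m_{i,k}\to\pi$.
\end{proof}

Condition (b) is weaker than $\Vert D_k\Vert_\infty\leq\rho<1$. For $r=1$, (c) is automatic, and we recover \cite[Theorem~1]{Dabarera}. For $r=2$ we recover \cite[Theorem~2(ii)]{Dabarera} with convergent proportions. Some such restriction is needed, since a follower who hears two different leaders in alternating proportions has no limit.

The limits in (a) cannot be arbitrary BBAs. Let $M\geq2$, and let a leader hold $\delta_\Theta$ and hear nobody. Let three followers start at $m=(\delta_\theta+\delta_\Theta)/2$, each hearing the leader and the other two with equal weights. Since $T(m)=(3\delta_\theta+\delta_\Theta)/4$, we have $(2T(m)+\delta_\Theta)/3=m$. The followers never move, although $\Vert D_k\Vert_\infty=5/6$ when the self-weights are $1/2$.


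\section{An Oscillating Network and Discussion}
\label{sec:example}

\subsection{Two Opinion Leaders}

The alternative in Theorem~\ref{thm:main}(ii) does occur. In the construction below, one leader draws the follower slowly to the edge of the other leader's confidence region. Conditioning on that leader's evidence then throws the follower out of the region, and the approach starts again.

\begin{mythm}
\label{thm:counter}
Let $M$ be sufficiently large. Consider the static path whose two ends are leaders and whose middle agent is a follower. There are initial BBAs, a common bound of confidence $\varepsilon$, and a common constant self-weight $\alpha\in(0,1)$ such that, with the weights of (A2), the follower's opinion does not converge. The follower hears a leader at every step, and only sets of positive belief are ever conditioned on.
\end{mythm}

\begin{proof}
\emph{Step 1: The focal elements.}
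Let $n\geq2$. In any frame with $M\geq2n^2+n+1$, take disjoint sets $B,X_1,X_2,\{\theta_0\}$ with $|B|=n$ and $|X_1|=|X_2|=n^2$. Fix $b\in B$ and put, for $t=1,2$,
\begin{gather*}
  A_t=B\cup X_t,\qquad A_t'=X_t\cup\{\theta_0\},\\
  B'=(B\setminus\{b\})\cup\{\theta_0\},\qquad e_t=\delta_B-\delta_{A_t}.
\end{gather*}
The only proper inclusions among the six sets $B,A_1,A_2,B',A_1',A_2'$ are $B\subset A_1$ and $B\subset A_2$.

Let $m$ be carried by these six sets. Conditioning $m$ on any $Y\in\{B,B',A_1',A_2'\}$ gives $\delta_Y$. Now let $Y\subsetneq A_t$. If $B\not\subseteq Y$, then $\Bl(Y)=0$. If $B\subseteq Y$, then $\Bl(Y)=m(B)$, and $A_t\setminus Y\subseteq X_t$ meets only $A_t$ and $A_t'$. So, when $m(B)>0$,
\begin{equation}
  \label{eq:cond}
  m(\cdot|A_t)=\delta_{A_t}+\frac{m(B)}{m(B)+m(A_t)+m(A_t')}\,e_t.
\end{equation}

Let the first and second leaders start at
\begin{align*}
  P&=0.5\,\delta_B+0.4\,\delta_{A_1}+0.1\,\delta_{A_2},\\
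  R&=0.499\,\delta_{B'}+0.396\,\delta_{A_1'}+0.105\,\delta_{A_2'}.
\end{align*}
Then $T(R)=R$, $U(R,m)=R$, and $T(P)=P+\frac29e_1+\frac1{12}e_2$. Let $\Sigma$ be the set of BBAs carried by $B,A_1,A_2$. For $p,z\in\Sigma$ with $z(B)>0$, and $0<s<1$, \eqref{eq:cond} gives
\begin{gather*}
  U\bigl(p,R+s(z-R)\bigr)=p+s\,h(p,z,s),\\
  h(p,z,s)=\sum_{t=1}^2\frac{p(A_t)\,z(B)}{sz(B)+sz(A_t)+(1-s)R(A_t')}\,e_t.
\end{gather*}
The function $h$ is continuous at $s=0$ too, and
\[
  h_0:=h(P,T(P),0)=\tfrac{29}{36}\left(\tfrac{100}{99}e_1+\tfrac{20}{21}e_2\right).
\]

\emph{Step 2: Two strict inequalities.}
As $n\to\infty$, $J(B,B')$ and $J(A_t,A_t')$ tend to $1$, while $J$ tends to $0$ on every other pair of distinct sets among the six. Hence
\begin{gather*}
  2\Vert P-R\Vert^2\to0.001^2+0.004^2+0.005^2=42\cdot10^{-6},\\
  2\langle P-R,e_1\rangle\to-0.003,\qquad
  2\langle P-R,e_2\rangle\to0.006.
\end{gather*}
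It follows that
\begin{align*}
  2\langle P-R,T(P)-R\rangle&\to42\cdot10^{-6}-\tfrac1{6000}<0,\\
  2\langle P-R,h_0\rangle&\to\tfrac{29}{36}\left(\tfrac1{175}-\tfrac1{330}\right)>0.
\end{align*}
Fix $n$ so large that both signs hold. By continuity, there are constants $c,\Lambda>0$ and $\rho\in(0,1)$, and a ball $\mc{Z}$ in $\Sigma$ about $T(P)$, with the following property. Whenever $p\in\Sigma$, $\Vert p-P\Vert\leq\rho$, $z\in\mc{Z}$, and $0\leq s\leq\rho$, we have $T(p)\in\mc{Z}$, $z(B)\geq1/2$, $\Vert h(p,z,s)\Vert\leq\Lambda$, and
\begin{equation}
  \label{eq:signs}
  \langle p-R,z-R\rangle\leq-c,\qquad
  \langle p-R,h(p,z,s)\rangle\geq c.
\end{equation}

\emph{Step 3: The trajectory.}
Choose
\begin{align*}
  0<\gamma&\leq\min\{\rho,\ \Vert P-R\Vert,\ c/(2\Lambda+\Lambda^2)\},\\
  0<r_0&\leq\min\{c\gamma,\ 2c\rho/\Lambda\}.
\end{align*}
Set $\alpha=1-\gamma$ and $\varepsilon^2=\Vert P-R\Vert^2+r_0$. Let the follower start at $f_0=R+\frac\gamma2(T(P)-R)$. Write $p_k$ and $f_k$ for the opinions of the first leader and the follower, and put $r_k=\varepsilon^2-\Vert p_k-R\Vert^2$. We show by induction that the second leader stays at $R$, that $p_k\in\Sigma$, and that
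\begin{gather}
  f_k=R+s_k(z_k-R),\quad 0<s_k\leq\gamma,\quad z_k\in\mc{Z},\label{eq:ind1}\\
  0<r_k\leq r_0,\qquad \Vert p_k-P\Vert\leq\tfrac{\Lambda}{2c}(r_0-r_k).\label{eq:ind2}
\end{gather}
These hold at $k=0$. Assume them at time $k$. Then $\Vert p_k-P\Vert\leq\rho$, so the bounds of Step~2 apply. Also $\Vert f_k-R\Vert\leq\gamma<\varepsilon$. So the follower is in contact with the second leader, who stays at $R$.

If the follower is not in contact with the first leader, then $p_k$ and $z_k$ are unchanged and $s_{k+1}=\alpha s_k$.

If it is in contact, the first inequality in \eqref{eq:signs} gives
\[
  \varepsilon^2\geq\Vert p_k-f_k\Vert^2\geq\Vert p_k-R\Vert^2+2cs_k,
\]
so $s_k\leq r_k/(2c)\leq\gamma/2$. The follower moves to $\alpha f_k+\frac\gamma2(R+T(p_k))$. This has the form \eqref{eq:ind1}, with
\begin{equation}
  \label{eq:jump}
  s_{k+1}=\alpha s_k+\gamma/2\in[\gamma/2,\gamma]
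\end{equation}
and with $z_{k+1}$ a convex combination of $z_k$ and $T(p_k)$. The first leader moves to $p_{k+1}=p_k+\gamma s_kh\in\Sigma$, where $h=h(p_k,z_k,s_k)$. Thus
\[
  r_k-r_{k+1}=2\gamma s_k\langle p_k-R,h\rangle+\gamma^2s_k^2\Vert h\Vert^2.
\]
Using \eqref{eq:signs}, $\Vert p_k-R\Vert\leq1$, and $\gamma(2\Lambda+\Lambda^2)\leq c$, we obtain
\begin{equation}
  \label{eq:slack}
  2c\gamma s_k\leq r_k-r_{k+1}\leq cs_k\leq r_k/2.
\end{equation}
Hence $0<r_{k+1}\leq r_k$ and $\Vert p_{k+1}-p_k\Vert\leq\gamma s_k\Lambda\leq\frac{\Lambda}{2c}(r_k-r_{k+1})$. This proves \eqref{eq:ind2} and completes the induction.

\emph{Step 4: Oscillation.}
Suppose that the follower met the first leader only finitely often. Then $p_k$ would eventually be constant and $f_k\to R$. Since $r_k>0$, this would force a further contact. So there are infinitely many contact times. By \eqref{eq:slack}, the $s_k$ are summable over these times. Since $f_k(B)=s_kz_k(B)$, this and \eqref{eq:jump} give
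\[
  \liminf_k f_k(B)=0,\qquad \limsup_k f_k(B)\geq\gamma/4.\qedhere
\]
\end{proof}

\subsection{Discussion}

In Theorem~\ref{thm:counter}, the follower's block of $W_k$ is $D_k=\alpha<1$. The norm condition of \cite{Dabarera} therefore does not ensure convergence for general BoEs. Unlike the example in \cite{ET}, this one has a single bound of confidence, so every contact is mutual. By Theorem~\ref{thm:data}, no such example exists with probabilistic or Dirichlet opinions.

Neither of the two network assumptions in Theorems~\ref{thm:main} and~\ref{thm:data} can simply be removed. If the network may vary, a follower linked alternately to two different probabilistic leaders oscillates. If bounds may be asymmetric, the periodic HK orbit of \cite{ET} is an orbit of probabilistic followers on two singletons.

The simulations in \cite{Dabarera} use three singletons, static undirected networks, a common bound of confidence, and self-weights $1/2$. Theorem~\ref{thm:data}(iv) shows that every run in this setting converges. Their Table~I reports a leaderless cluster whose limit has the focal elements $\{\theta_1\}$ and $\{\theta_2,\theta_3\}$. This limit is flat, as Theorem~\ref{thm:one}(i) requires.


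\section{Conclusion}

Under (A1) and (A2), arbitrary DST opinions converge when at most one leader is present, and two leaders suffice to destroy convergence on a large frame. On a static network, the only obstruction is a leader who keeps meeting followers while retaining nested focal elements. It is absent for almost all initial opinions and for the structured classes of Theorem~\ref{thm:data}.

The frame in Theorem~\ref{thm:counter} is very large, and we have not tried to reduce it. The smallest frame that permits oscillation on a static network under (A1) and (A2) has at least four singletons, and its size remains open. Our proofs also give no rate of convergence.


\end{document}
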